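# Should the Score Be Learned in Reflected Diffusion? Infinite Fisher Information and Reversal by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study diffusion models whose forward process adds Gaussian noise and repairs infeasible points by a fold or a projection. Under anisotropic noise these repairs do not act in the conormal direction, and we show that this mismatch makes score matching ill-posed. On every convex polytope of dimension at least two, for every data distribution and every diffusion matrix outside an explicit proper subspace, the limiting forward process has infinite time-averaged Fisher information. This covers every non-diagonal matrix on a box and every non-isotropic matrix on the simplex. Implicit score matching is then unbounded below whether its boundary term is erased, estimated, or imposed, and the path-space KL divergence to every reverse diffusion with bounded drift is infinite.

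We then undo the noising without a score. Two copies of the repaired chain, driven by the same noise at slightly different scales, give a least-squares target and an exact backward step. For every nonexpansive repair and every repair schedule, this yields a sampler whose KL error is controlled by the excess training loss. Its cost is nearly linear in an effective dimension and polylogarithmic in the accuracy. The guarantee concerns the simulated chain itself and requires no density, boundary condition, or boundary regularity.

## 1 Introduction

Images, compositions, and physical configurations take values in constrained sets. Reflected diffusion models keep the noising and generating trajectories inside such a set and learn the score of the noised data (Lou and Ermon 2023; Fishman et al. 2023). In an implementation, reflection is a *repair*: a map, usually a fold or a Euclidean projection, that returns an infeasible proposal to the domain.

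Wang and Kanamori (2026) ask how the boundary term of implicit score matching (ISM) should be treated in these models. For a diffusion matrix $A$ and reflection along the conormal $An$, they show that the no-flux condition determines this term, and they build its value into the network. They also observe that the fold used in their simulations pushes along $n$ rather than $An$, and they assign the difference to a simulation error. Their strongest empirical effects occur under rotated anisotropy with several active constraints, where the two directions differ.

We show that this difference survives as the step size vanishes and changes the estimation problem. Euclidean repair of anisotropic noise drives probability along each face of a polytope. These currents meet at intersections of faces, and a balance identity forces at least one intersection to collect mass unless the currents cancel everywhere. Near that intersection the score is not square integrable. The ISM objective can then be sent to $-\infty$ by perturbations that vanish near the boundary, so no treatment of the boundary term helps.

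Generation nevertheless remains possible, because a sampler only has to reproduce the forward marginals. On a geometric time grid, shrinking all past noise by one fixed factor moves the chain two noise levels toward the data. One ordinary forward step then moves it one level back. The shrinking displaces the endpoint by much less than the fresh noise does, and this displacement can be learned by regression.

**Contributions.** Theorem 1 proves the failure of score matching and of path-space likelihood bounds on polytopes, and Proposition 2 gives a divergence rate for the folded simulator. Theorem 2 gives a training objective and a sampling guarantee for arbitrary nonexpansive repairs, including the cases where score matching fails.

**Related work.** Fishman et al. (2023) make the boundary term vanish, Nordenhög and Sharma (2025) estimate it from local time, and Wang and Kanamori (2026) impose it. The statistical guarantees of Holk, Strauch, and Trottner (2024, 2026) concern continuous-time processes with isotropic noise and normal reflection. Without constraints, an $L^2$-accurate score gives KL error $\varepsilon^2$ in $\tilde O(d^2/\varepsilon^2)$ steps (Chen, Lee, and Lu 2023), later improved to $\tilde O(d/\varepsilon^2)$ (Benton et al. 2024). Chen, Chewi, Daskalakis, and Rakhlin (2026) reach polylogarithmic dependence on accuracy by first-order rejection sampling, which our second sampler uses as a subroutine. We know of no earlier comparable guarantee for anisotropic noise with Euclidean repair.

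The corner exponent and harmonic function in our proof are due to Varadhan and Williams (1985). Williams (1985) found the corresponding singular invariant density in a planar wedge. Our exceptional case is the skew-symmetry condition of Harrison and Williams (1987) for adjacent faces, and Sarantsev (2015) relates its violation to hitting intersections of faces in an orthant. We add the balance argument on bounded polytopes, a mass bound for arbitrary initial laws, and the consequences for learning. The link between path entropy and Fisher information follows Föllmer (1985).

Sharing noise between two levels is familiar from consistency training (Song et al. 2023), and alternating denoising with fresh noise from Karras et al. (2022). Matching marginals by conditioning on the current state goes back to Gyöngy (1986) and underlies stochastic interpolants (Albergo, Boffi, and Vanden-Eijnden 2023). The new ingredient here is to rescale the entire repaired history, which makes the backward step exact.

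## 2 Preliminaries and Problem Statement

This section defines the simulated chain, its continuous limit, and the learning task.

### 2.1 Repaired noising

Let $G\subset\mathbb R^d$ be a bounded domain containing the origin, and let $X_0\sim p_{\rm data}$ take values in $\bar G$. Fix a symmetric positive definite matrix $A$ with smallest eigenvalue $a_0$, and the drift $b(x)=-\lambda x$ with $\lambda\ge0$. Given repair maps $\Pi_0,\Pi_1,\dots$, the $j$th step with duration $h$ and noise $z$ is
$$
S_j(h;x,z)=\Pi_j\big(e^{-\lambda h}x+\sqrt{2h}\,A^{1/2}z\big).
$$
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, independent of $X_0$. For times $0=\tau_{-1}\le\tau_0\le\dots\le\tau_k$, set
$$
Y_{-1}=X_0,\qquad Y_j=S_j(\tau_j-\tau_{j-1};Y_{j-1},\xi_j),\qquad F(\tau_0,\dots,\tau_k)=Y_k. \tag{1}
$$
The *fold* onto $[-1,1]^d$ applies to each coordinate the $4$-periodic function equal to $x$ on $[-1,1]$ and to $2-x$ on $[1,3]$.

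### 2.2 The reflected limit and score matching

Suppose $G$ is a convex polytope with facets $F_i$ and outward unit normals $n_i$. The continuous counterpart of Euclidean repair is
$$
dX_t=b(X_t)\,dt+\sqrt2\,A^{1/2}dW_t-\sum_i n_i\,dL^i_t, \tag{2}
$$
where $L^i$ is continuous, nondecreasing, and increases only on $F_i$. This equation has a unique strong solution (Tanaka 1979). In the interior, the density $\rho_t$ solves the Fokker–Planck equation and is smooth.

Training times are drawn from a density $q$ on $[t_{\min},T]$, where $t_{\min}>0$ and $q$ is bounded away from zero on some interval. The weighted ISM objective (Hyvärinen 2005; Wang and Kanamori 2026) is
$$
\mathcal L(s)=\mathbb E_{t,X_t}\big[s^\top As+2\nabla\!\cdot(As)\big].
$$
It is used either with prescribed boundary values or with an added boundary term.

### 2.3 Problem statement

We are given data, the coefficients $(A,\lambda)$, and the repair maps. We want a loss that can be computed from (1) and a sampler that uses the same repairs, such that small excess loss implies accurate samples. Section 3 shows that ISM does not provide such a loss in the small-step limit. Section 4 constructs one.

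## 3 Failure of Score Matching at Intersections of Constraints

Throughout this section, $G$ is a convex polytope and $d\ge2$.

### 3.1 The ridge balance

A *ridge* is an intersection $F_{ij}=F_i\cap F_j$ of dimension $d-2$. Its volume is $|F_{ij}|$, taken to be $1$ when $d=2$. Put $a_{ij}=n_i^\top An_j$ and $c_{ij}=n_i^\top n_j$, and define the *imbalance* of the ridge by
$$
\gamma_{ij}=2a_{ij}-c_{ij}(a_{ii}+a_{jj}).
$$
If $u_\pm$ are the unit vectors along $n_i\pm n_j$, expanding gives
$$
\gamma_{ij}=(1-c_{ij}^2)\big(u_+^\top Au_+-u_-^\top Au_-\big).
$$
Thus $\gamma_{ij}>0$ means that the noise is stronger toward the ridge than across it. We call $A$ *balanced* if every ridge has zero imbalance.

**Proposition 1 (Ridge balance).** *For every $A$,*
$$
\boxed{\ \sum_{\text{ridges}}\frac{|F_{ij}|}{\sqrt{1-c_{ij}^2}}\,\gamma_{ij}=0.\ }
$$
*Hence every unbalanced $A$ has a ridge with $\gamma_{ij}>0$. Balanced matrices lie in a proper linear subspace of the symmetric matrices. On an axis-aligned box they are the diagonal matrices, and on a regular simplex they are the multiples of the identity.*

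(Proof in Appendix A.1.) The regular simplex includes the probability simplex, viewed in its affine hull.

### 3.2 Infinite Fisher information

For a ridge with $\gamma_{ij}>0$, define
$$
\omega=\arccos\frac{-a_{ij}}{\sqrt{a_{ii}a_{jj}}},\qquad
\theta_l=\arctan\frac{a_{ij}-c_{ij}a_{ll}}{\sqrt{a_{ii}a_{jj}-a_{ij}^2}}\ \ (l=i,j),\qquad
\alpha=\frac{\theta_i+\theta_j}{\omega}. \tag{3}
$$
Lemma S1 shows that $0<\alpha<1$.

**Theorem 1 (Score matching is ill-posed).** *Let $A$ be unbalanced, and let $\alpha$ be given by (3) at any ridge with positive imbalance. For every $p_{\rm data}$, the process (2) has the following properties.*

*(a) For every $p\ge2-\alpha$, and in particular for $p=2$,*
$$
\boxed{\ \mathbb E_{t,X_t}\|\nabla\log\rho_t\|^p=\infty.\ }
$$

*(b) For every field $s\in C^1([t_{\min},T]\times\bar G;\mathbb R^d)$,*
$$
\inf_{w\in C_c^\infty(G;\mathbb R^d)}\mathcal L(s+w)=-\infty.
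$$

*(c) Let $0<t'<t''$, and let $\mathbb P$ be the law of the reversed path $(X_{t''-u})_{0\le u\le t''-t'}$. Let $\mathbb Q$ be the law of any $\bar G$-valued process*
$$
dY_u=\beta_u\,du+\sqrt2\,A^{1/2}dB_u+dK_u,
$$
*where $\beta$ is bounded and progressively measurable, and $K$ is continuous, adapted, of finite variation, and varies only when $Y\in\partial G$. Then $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\infty$.*

(Proof in Appendix A.5.) In (b), the fields $s+w$ and $s$ agree near $\partial G$. They therefore satisfy the same boundary constraints and have the same boundary term, so the statement covers the erased, estimated, and imposed treatments at once. Part (c) allows any reverse reflection direction. It shows that the path-space bound behind variational training and Girsanov-based guarantees is vacuous, however the drift was obtained.

On boxes and regular simplices the condition on $A$ is exact. A balanced $A$ there satisfies $An_i\parallel n_i$, so (2) is a reversible conormal diffusion, and the classical entropy-dissipation identity makes its Fisher information integrable on $[t_{\min},T]$.

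### 3.3 The folded simulator

Let $X^\Delta$ be the chain (1) with constant step $\Delta$ and a fold after every step, held constant between grid times. Let $\mathcal L_\Delta$ be the ISM objective under its marginals.

**Proposition 2 (Divergence as the step shrinks).** *Let $G=(-1,1)^d$, let $A$ be non-diagonal, and put*
$$
r_*=\max_{i\ne j}\frac{|A_{ij}|}{\sqrt{A_{ii}A_{jj}}},\qquad \alpha=2-\frac{\pi}{\arccos(-r_*)}.
$$
*When driven by the increments of $W$, the chain $X^\Delta$ converges to (2) uniformly on $[0,T]$ in probability. For every $s$ as in Theorem 1(b), every $0<\beta<\alpha/2$, and all sufficiently small $\Delta$,*
$$
\inf_{w\in C_c^\infty(G;\mathbb R^d)}\mathcal L_\Delta(s+w)\le-\Delta^{-\beta}.
$$

(Proof in Appendix A.6.) For example, rotating $\operatorname{diag}(1,16)$ by $45^\circ$ gives $r_*=15/17$ and $\alpha\approx0.815$. The limiting score then has no moment of order $1.19$.

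## 4 Reversal by Rescaling

We now work directly with the chain (1). Its marginals may have singular parts, as they do under projection.

### 4.1 Standing assumptions

**Assumption 1.** *Each $\Pi_j:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz and fixes every point of $\bar G$. If $\lambda>0$, all $\Pi_j$ take values in the ball of radius $R$ about the origin.*

This covers the fold, projection onto any convex body, and clipping to a larger box between repairs. When $\lambda=0$, any of the maps may be the identity, so every repair interval is allowed. Define
$$
V=\operatorname{tr}A+\lambda R^2,\qquad D=V/a_0,\qquad \Lambda=\log(T/t_{\min}),
$$
with $\lambda R^2=0$ when $\lambda=0$. Without drift, the effective dimension $D$ is at most $d$ times the condition number of $A$.

### 4.2 An exact backward step

For $N$ sampling steps, let $\sigma=e^{-\Lambda/N}$ and $t_k=T\sigma^k$ for all $k\ge0$, so that $t_N=t_{\min}$. Using the same $X_0$ and the same noises, define
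$$
U_k=F(t_{2k},t_{2k-1},\dots,t_k),\qquad U_k'=F(t_{2k+2},t_{2k+1},\dots,t_{k+2}).
$$
Thus $U_k$ is the forward chain at time $t_k$ on a geometric grid, and $U_k'$ is the same chain with every time multiplied by $\sigma^2$. Let $\nu_k$ be the law of $U_k$. With $h_k=t_{k+1}-t_{k+2}$, the normalized displacement is
$$
\zeta_k=e^{-\lambda h_k}(2h_kA)^{-1/2}(U_k'-U_k).
$$

**Proposition 3 (Exact backward step).** *For every $k$, the noise $\xi_{k+1}$ is independent of $(U_k,\zeta_k)$, and*
$$
\boxed{\ U_{k+1}=S_{k+1}(h_k;\,U_k,\ \zeta_k+\xi_{k+1}).\ } \tag{4}
$$
*Under Assumption 1, if $\sigma^2\ge1/2$ and $v=(\sigma^{-1}-1)D$, then*
$$
\mathbb E\exp\frac{\|\zeta_k\|^2}{4v}\le\sqrt e,\qquad W_2^2(\nu_k,p_{\rm data})\le2Vt_k. \tag{5}
$$

(Proof in Appendix A.7.) Identity (4) says that a forward step with shifted noise lowers the noise level. By (5), the shift is small once $N$ is large compared with $D\Lambda$.

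### 4.3 Training losses and samplers

Both of our losses regress on $\zeta_k$:
$$
\mathcal R_1(\hat f)=\sum_{k<N}\mathbb E\|\hat f_k(U_k)-\zeta_k\|^2,\qquad
\mathcal R_2(\hat g)=\sum_{k<N}\mathbb E\|\hat g_k(U_k,\zeta_k+\xi_{k+1})-\zeta_k\|^2.
$$
A training example costs two forward simulations. Neither loss contains a divergence, a heat kernel, or a boundary term. Let $\mathcal E_1$ and $\mathcal E_2$ be their excesses over the infima among all measurable fields.

Both samplers start from $\hat U_0=S_0(T;0,\xi)$ with $\xi$ standard Gaussian, and iterate
$$
\hat U_{k+1}=S_{k+1}(h_k;\hat U_k,Z_k).
$$
They differ in how they draw $Z_k$ given $\hat U_k=u$.

**Gaussian sampler.** Draw $Z_k\sim\mathcal N(\hat f_k(u),I)$.

**Corrected sampler.** Apply the first-order rejection scheme of Chen, Chewi, Daskalakis, and Rakhlin (2026). Repeat the following until acceptance.

1. Draw $Z\sim\mathcal N(0,I)$ and $J\sim\mathrm{Poisson}(2)$.
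2. For $l=1,\dots,J$, draw $Z_l'\sim\mathcal N(0,I)$ and $\phi_l$ uniform on $[0,\pi/2]$. Let $H_l$ be the following number, clipped to $[-1,1]$:
$$
\tfrac\pi2\big\langle\hat g_k(u,\,Z\sin\phi_l+Z_l'\cos\phi_l),\ Z\cos\phi_l-Z_l'\sin\phi_l\big\rangle .
$$
3. Accept $Z_k=Z$ with probability $\prod_{l\le J}(1+H_l)/2$.

### 4.4 Sampling guarantee

**Theorem 2 (Every nonexpansive repair can be reversed).** *There are absolute constants $C,c>0$ such that the following holds. Suppose Assumption 1 holds and $N\ge CD\Lambda$. Let $p_{\rm data}$ and the measurable fields $\hat f,\hat g$ be arbitrary, and let $\hat\nu$ be the law of $\hat U_N$.*

*(a) The Gaussian sampler uses $N$ network evaluations and satisfies*
$$
\mathrm{KL}(\nu_N\,\|\,\hat\nu)\le\frac{\operatorname{diam}(G)^2}{4a_0T}+\frac{\mathcal E_1}{2}+\frac{CD^2\Lambda^2}{N}.
$$

*(b) The corrected sampler uses at most $15N$ network evaluations in expectation and satisfies*
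$$
\boxed{\ \mathrm{KL}(\nu_N\,\|\,\hat\nu)\le\frac{\operatorname{diam}(G)^2}{4a_0T}+14\,\mathcal E_2+CN\exp\Big(-c\sqrt{N/(D\Lambda)}\Big).\ }
$$

(Proof in Appendix A.8.) For small tolerances $\varepsilon$ and $\varepsilon_W$, take $T=\operatorname{diam}(G)^2/(a_0\varepsilon^2)$ and $t_{\min}=\varepsilon_W^2/(2V)$. Then $W_2(\nu_N,p_{\rm data})\le\varepsilon_W$, and the corrected sampler has KL error at most $\varepsilon^2+14\mathcal E_2$ with
$$
N=O\big(D\Lambda\log^2(D\Lambda/\varepsilon)\big),\qquad
\Lambda=\log\frac{2D\operatorname{diam}(G)^2}{\varepsilon^2\varepsilon_W^2}.
$$
The number of faces, their angles, the curvature, and the inradius do not enter. If every repair maps into $\bar G$, every iterate is feasible.

The excess loss has the usual score-matching scale. With no repair and no drift, Tweedie's formula gives $\mathbb E[\zeta_k\mid U_k]=\sigma^{-1}\sqrt{2h_k}\,A^{1/2}\nabla\log\rho_{t_k}(U_k)$. In that case $\mathcal E_1/2$ is $\sigma^{-2}$ times a Riemann sum for the time-integrated $A$-weighted score error.

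## 5 Discussion and Scope

**Theory.** The right training objective depends on the direction of repair. Under conormal reflection, the boundary term can be imposed as Wang and Kanamori propose, and nothing here contradicts their propositions. Under Euclidean repair with an unbalanced $A$, ISM has no population minimizer. Theorem 2 avoids the obstruction in Theorem 1(c) because its ideal sampler matches forward marginals without being the time reversal of the forward path.

**Reflection masking.** Wang and Kanamori find that errors in the boundary trace become visible as repair becomes less frequent. Theorem 2 places no boundary condition on the network, and its bound is uniform over the schedules allowed by Assumption 1. Infrequent repair therefore carries no penalty in the bound when training uses the same schedule as sampling.

**Limitations.** We treat constant $A$ and linear drift. A nonexpansive retraction onto $\bar G$ exists only when $G$ is convex, so Theorem 2 does not keep trajectories inside a nonconvex domain. Its one-evaluation bound is quadratic in $D$, and we do not know whether that is necessary. Theorem 1(b) concerns unrestricted smooth fields; bounded network classes, penalties, or weights vanishing at the boundary may give a finite objective. We do not treat balanced matrices that are not conormal, and we report no experiments.

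# Supplementary Material

## A Proofs

In Appendices A.2–A.6, the constants $c,C$ may depend on the problem data and the chosen exponents, but not on $\varrho$, $\epsilon$, or $\Delta$. In Appendices A.7–A.8 they are absolute.

### A.1 Proof of Proposition 1

Within the hyperplane of $F_i$, the outward unit normal of $F_i$ along $F_{ij}$ is $(n_j-c_{ij}n_i)/\sqrt{1-c_{ij}^2}$. The divergence theorem for constant fields on $F_i$ gives
$$
\sum_{j:\,F_{ij}\text{ a ridge}}\frac{|F_{ij}|}{\sqrt{1-c_{ij}^2}}\,(n_j-c_{ij}n_i)=0.
$$
Take the inner product with $An_i$ and sum over $i$. Each ridge appears twice, with total factor $(a_{ij}-c_{ij}a_{ii})+(a_{ij}-c_{ij}a_{jj})=\gamma_{ij}$. This proves the identity. Since $u_+\perp u_-$, each $\gamma_{ij}$ is a nonzero linear functional of $A$.

On a box, the imbalances are the numbers $\pm2A_{ij}$ with $i\ne j$, so balanced means diagonal.

On a regular simplex, any two of the $d+1$ facets meet in a ridge, $c_{ij}=-1/d$, and $\sum_jn_j=0$. Summing $\gamma_{ij}=0$ over $j\ne i$ gives $(d+1)a_{ii}=\sum_ja_{jj}$. Hence all $a_{ii}$ equal one number $a$, and then $a_{ij}=a\,c_{ij}$ for all $i,j$. The normals span $\mathbb R^d$, so $A=aI$. Conversely, $aI$ is balanced. ∎

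### A.2 Coordinates at a ridge

Fix a ridge $F_{12}$ with $\gamma_{12}>0$ and a point $z$ in its relative interior. Choose a $2\times d$ matrix $P$ whose rows span $\operatorname{span}(n_1,n_2)$ and which satisfies $PAP^\top=I$. Put $y=P(x-z)$, and let $y'$ be the orthogonal projection of $x-z$ onto $\ker P$. Then $(y,y')$ is an affine coordinate system.

Take $r_0$ so small that $\{\|y\|\le2r_0,\ \|y'\|\le2r_0\}$ meets no other facet. Define
$$
\Sigma=\{y=0,\ \|y'\|\le r_0\},\qquad \Sigma_\varrho=\{x\in\bar G:\operatorname{dist}(x,\Sigma)\le\varrho\}.
$$

Define $\mathsf n_l\in\mathbb R^2$ by $-n_l=\sqrt{a_{ll}}\,P^\top\mathsf n_l$. These are unit vectors with $\mathsf n_1^\top\mathsf n_2=-\cos\omega$. Near $z$, the domain is the wedge $\{\mathsf n_1^\top y>0,\ \mathsf n_2^\top y>0\}$. After an orthogonal change of $y$, this wedge is $\{0<\theta<\omega\}$ in polar coordinates $(r,\theta)$, with $F_1$ at $\theta=0$.

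**Lemma S1 (The Varadhan–Williams function).** *We have $0<\alpha<1$. On the closed wedge minus its vertex, the function $\Phi=r^\alpha\cos(\alpha\theta-\theta_1)$ is harmonic and satisfies*
$$
cr^\alpha\le\Phi\le r^\alpha,\qquad \|\nabla_y\Phi\|=\alpha r^{\alpha-1},\qquad (Pn_l)^\top\nabla_y\Phi=0\ \text{ on }F_l\quad(l=1,2).
$$

*Proof.* By (3),
$$
\tan\theta_1+\tan\theta_2=\frac{\gamma_{12}}{\sqrt{a_{11}a_{22}-a_{12}^2}}>0.
$$
So $\theta_1+\theta_2\in(0,\pi)$ and $\alpha>0$. Also by (3),
$$
\frac{\cos(\omega-\theta_1)}{\cos\theta_1}=\cos\omega+\sin\omega\tan\theta_1=-c_{12}\sqrt{a_{11}/a_{22}}, \tag{6}
$$
and symmetrically for $\theta_2$. Multiplying the two identities gives
$$
\begin{aligned}
0<(1-c_{12}^2)\cos\theta_1\cos\theta_2
&=\cos\theta_1\cos\theta_2-\cos(\omega-\theta_1)\cos(\omega-\theta_2)\\
&=\sin\omega\,\sin(\omega-\theta_1-\theta_2).
\end{aligned}
$$
Since $|\omega-\theta_1-\theta_2|<\pi$, this yields $\alpha<1$.

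The function $\Phi$ is the real part of $e^{-\mathrm i\theta_1}(re^{\mathrm i\theta})^\alpha$, which gives harmonicity and the gradient norm. The lower bound holds because $\alpha\theta-\theta_1\in[-\theta_1,\theta_2]\subset(-\pi/2,\pi/2)$.

Let $\mathsf t_1$ be the unit vector along $\theta=0$, so that $\mathsf n_2^\top\mathsf t_1=\sin\omega$. The vector $-\sqrt{a_{11}}\,Pn_1$ has inner product $1$ with $\mathsf n_1$ and $c_{12}\sqrt{a_{11}/a_{22}}$ with $\mathsf n_2$. By (6), it equals $\mathsf n_1-\tan\theta_1\,\mathsf t_1$. On $\theta=0$,
$$
\nabla_y\Phi=\alpha r^{\alpha-1}(\cos\theta_1\,\mathsf t_1+\sin\theta_1\,\mathsf n_1),
$$
which is orthogonal to that vector. The other face is symmetric, because $\Phi=r^\alpha\cos(\alpha(\omega-\theta)-\theta_2)$. ∎

### A.3 Mass near the ridge

**Lemma S2 (Accumulation).** *Let $r_0$ be sufficiently small. For $0<t'<t''$ and all sufficiently small $\varrho$,*
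$$
\mathbb E\int_{t'}^{t''}\mathbf 1\{X_t\in\Sigma_\varrho\}\,dt\ge c\,\varrho^{2-\alpha}.
$$

*Proof.* On functions of $y$, the generator of (2) is $\mathcal G=\Delta_y+(Pb)^\top\nabla_y$. Put $\Psi=\Phi-\Phi^2$. Then
$$
\mathcal G\Psi=(1-2\Phi)(Pb)^\top\nabla_y\Phi-2\alpha^2r^{2\alpha-2}\le Cr^{\alpha-1}-2\alpha^2r^{2\alpha-2}.
$$
Since $\alpha<1$, we can choose $r_0$ so that, for $0<r\le r_0$,
$$
\mathcal G\Psi\le0,\qquad cr^\alpha\le\Psi\le r^\alpha,\qquad\|\nabla_y\Psi\|\le r^{\alpha-1}. \tag{7}
$$
Let $\mathcal C=\{x\in\bar G:\|y\|<r_0,\ \|y'\|<r_0\}$. Let $\tau$ be the minimum of $t''$ and the first exit time from $\mathcal C$ after $t'$.

We use the following support property. Given a segment in $\bar G$, traversed in a fixed time, and a tolerance, $X$ follows the segment within that tolerance with probability bounded below, uniformly over starting points close enough to its initial point. For $b=0$, this follows from the support of Wiener measure and the fact that, on a bounded convex domain, the normally reflected path is a continuous function of its driving path in the uniform norm (Tanaka 1979). The segment is its own reflection. Girsanov's theorem and Cauchy–Schwarz transfer the lower bound to bounded $b$.

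Apply this on $[t',t'']$ to a segment from $z$ to a point $z_1\in\mathcal C\cap G$. With probability at least some $c_1>0$, a path started near $z$ stays in $\mathcal C$ and ends where $\Psi\ge\Psi(z_1)/2$. Choose a relative neighborhood $\mathcal O\subset\mathcal C$ of $z$ on which this holds and on which $\Psi\le c_1\Psi(z_1)/4$. The event $E=\{X_{t'}\in\mathcal O\}$ has positive probability, by the support property for the segment from $X_0$ to $z$. Since $\Psi\ge0$, the Markov property gives
$$
M:=\mathbb E\big[\mathbf 1_E\big(\Psi(X_\tau)-\Psi(X_{t'})\big)\big]>0. \tag{8}
$$

Choose $\psi_\epsilon\in C^2$ with $\psi_\epsilon=0$ on $[0,\epsilon]$, $\psi_\epsilon'=1$ on $[2\epsilon,\infty)$, and $0\le\psi_\epsilon''\le2/\epsilon$. Then $|\psi_\epsilon(u)-u|\le2\epsilon$. The function $\psi_\epsilon(\Psi)$ vanishes near the ridge and is $C^2$ on $\bar{\mathcal C}$. By Lemma S1, the reflection terms in its Itô formula vanish. With (7) and (8), that formula gives
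$$
M-4\epsilon\le\mathbb E\Big[\mathbf 1_E\int_{t'}^{\tau}\psi_\epsilon''(\Psi)\,\|\nabla_y\Psi\|^2\,dt\Big].
$$
The integrand vanishes unless $\epsilon\le\Psi\le2\epsilon$. On that set, $\epsilon^{1/\alpha}\le r\le C\epsilon^{1/\alpha}$, and the integrand is at most $2\epsilon^{1-2/\alpha}$. Hence, for $\epsilon\le M/8$,
$$
\frac M2\le2\epsilon^{1-2/\alpha}\,\mathbb E\int_{t'}^{t''}\mathbf 1\{X_t\in\Sigma_{C\epsilon^{1/\alpha}}\}\,dt.
$$
Set $\varrho=C\epsilon^{1/\alpha}$. ∎

### A.4 An integrable score limits accumulation

For a probability measure $\mu$ on $G$ and $1<p\le2$, with conjugate exponent $p'$, define
$$
I_p(\mu)=\sup\Big\{\int\nabla\!\cdot w\,d\mu:\ w\in C_c^\infty(G;\mathbb R^d),\ \|w\|_{L^{p'}(\mu)}\le1\Big\}.
$$
Note that $I_p\le I_2$.

**Lemma S3.** *If $1<p<2$ and $I_p(\mu)<\infty$, then $\mu(\Sigma_\varrho)=o(\varrho^p)$. Moreover, for small $\varrho$,*
$$
\mu(\Sigma_\varrho)\le C\varrho^p\big(1+I_p(\mu)^p\big),
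$$
*where $C$ and the range of $\varrho$ do not depend on $\mu$.*

*Proof.* By duality, $\nabla\mu=s\mu$ as distributions on $G$, for some $s$ with $\|s\|_{L^p(\mu)}\le I_p(\mu)$. A distribution whose gradient is a measure is a locally integrable function. Thus $\mu=\rho\,dx$ with $\rho\in W^{1,1}(G)$ and $\nabla\rho=s\rho$. Applying the chain rule to $(\rho+\epsilon)^{1/p}$ and letting $\epsilon\downarrow0$ shows that $u=\rho^{1/p}$ lies in $W^{1,p}(G)$, with $\|u\|_p=1$ and $\|\nabla u\|_p\le I_p(\mu)$.

Let $B_r$ be the planar wedge cut off at radius $r$. For small $\varrho$, the set $\Sigma_\varrho\cap G$ lies in $B_{C\varrho}\times\{\|y'\|<2r_0\}$. Put $p^*=2p/(2-p)$. Hölder's inequality in $y$ gives
$$
\mu(\Sigma_\varrho)\le C\varrho^p\int_{\|y'\|<2r_0}\|u(\cdot,y')\|^p_{L^{p^*}(B_{C\varrho})}\,dy'.
$$
By the planar Sobolev inequality, the integrand is at most $C\|u(\cdot,y')\|^p_{W^{1,p}(B_{r_0})}$, whose integral is at most $C(1+I_p(\mu)^p)$. This proves the quantitative bound. Dominated convergence gives $o(\varrho^p)$. When $d=2$, there is no $y'$ integral. ∎

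### A.5 Proof of Theorem 1

Let $\mu$ be the law of $X_t$ with $t\sim q$. Each $n_i^\top X$ is a continuous semimartingale with quadratic variation $2a_{ii}t$. By the occupation times formula it spends zero time at any fixed level, so $\mu(\partial G)=0$. Lemma S2 gives $\mu(\Sigma_\varrho)\ge c\varrho^{2-\alpha}$. Lemma S3 therefore forces
$$
I_{2-\alpha}(\mu)=I_2(\mu)=\infty. \tag{9}
$$

*(a)* For compactly supported $w$, integration by parts gives $\int\nabla\!\cdot w\,d\mu=-\mathbb E[w^\top\nabla\log\rho_t]$. If the score had a finite moment of order $2-\alpha$, Hölder's inequality would contradict (9). Higher moments are then infinite as well.

*(b)* For any probability measure $\mu$ on $G$,
$$
\inf_{w\in C_c^\infty}\ 2\int\big[w^\top Aw+\nabla\!\cdot(Aw)\big]d\mu\le-\tfrac12a_0I_2(\mu)^2. \tag{10}
$$
To see this, take $w=-\kappa A^{-1}w_0$ with $\|w_0\|_{L^2(\mu)}\le1$. The expression is at most $2\kappa^2/a_0-2\kappa\int\nabla\!\cdot w_0\,d\mu$, and we optimize over $\kappa$ and $w_0$.

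Since $2s^\top Aw\le s^\top As+w^\top Aw$, it follows that
$$
\inf_w\mathcal L(s+w)\le C_s-\tfrac12a_0I_2(\mu)^2, \tag{11}
$$
where $C_s$ depends only on $A$ and $\|s\|_{C^1}$. Now use (9).

*(c)* We may assume $\mathbb P\ll\mathbb Q$. Let $\|\beta\|\le\beta_0$. For $w\in C_c^\infty(G;\mathbb R^d)$, define the path functional
$$
\Gamma=\int w(Y)^\top dY-\int\big[w^\top Aw+\beta_0\|w\|\big](Y)\,du,
$$
where the first integral is the limit in $\mathbb Q$-probability of left Riemann sums.

Under $\mathbb Q$, the term $dK$ does not contribute, because $w$ vanishes on $\partial G$. Hence $\Gamma\le M-\frac12\langle M\rangle$ for the martingale $M=\sqrt2\int w^\top A^{1/2}dB$, and $\mathbb E_{\mathbb Q}e^\Gamma\le1$.

The same Riemann sums converge to the same limit in $\mathbb P$-probability. In forward time they are minus the right Riemann sums of $X$, so their limit is
$$
-\int_{t'}^{t''}w(X)^\top dX-2\int_{t'}^{t''}\nabla\!\cdot(Aw)(X)\,dt.
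$$
The Donsker–Varadhan inequality now yields
$$
\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}\Gamma
&=-\mathbb E\int_{t'}^{t''}\big[w^\top b+2\nabla\!\cdot(Aw)+w^\top Aw+\beta_0\|w\|\big]dt\\
&\ge-C-2\,\mathbb E\int_{t'}^{t''}\big[w^\top Aw+\nabla\!\cdot(Aw)\big]dt,
\end{aligned}
$$
with $C$ independent of $w$. Apply (9) and (10) with $t$ uniform on $[t',t'']$. ∎

### A.6 Proof of Proposition 2

Let $\epsilon$ be $\lambda\Delta$ plus the largest oscillation of a coordinate of $\sqrt2A^{1/2}W$ over a subinterval of $[0,T]$ of length $\Delta$. Fix a coordinate. In (2), it is pushed upward only at $-1$ and downward only at $1$, so its oscillation over one step is at most $\epsilon$.

Let $e_k$ be this coordinate of $X_{k\Delta}-X^\Delta_{k\Delta}$. There are three cases for the next step.

- If the continuous coordinate touches $-1$, it ends at or below $-1+\epsilon$. Then $e_{k+1}\le\epsilon$.
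- If the discrete proposal exceeds $1$, its fold is at least $1-\epsilon$. Again $e_{k+1}\le\epsilon$.
- Otherwise, every repair lowers the difference. The noise increments cancel, so $e_{k+1}\le e^{-\lambda\Delta}e_k+\lambda\Delta\epsilon+(\lambda\Delta)^2/2$.

By symmetry, $|e_{k+1}|\le\max(\epsilon,\ |e_k|+2\lambda\Delta\epsilon)$. Hence $|e_k|\le(1+2\lambda T)\epsilon$. For $\vartheta\in(0,1/2)$ and $\varrho=\Delta^\vartheta$, Gaussian tail bounds now give
$$
\Pr\Big(\sup_{t\le T}\|X_t-X_t^\Delta\|>\varrho\Big)=O(\Delta).
$$

Choose the ridge at which $a_{ij}/\sqrt{a_{ii}a_{jj}}=r_*$. Since $c_{ij}=0$, (3) gives $\theta_i=\theta_j=\omega-\pi/2$, and thus the stated $\alpha$.

Let $\mu_\Delta$ be the law of $X^\Delta_t$ with $t\sim q$. For $\Delta\le t_{\min}$ it gives no mass to $\partial G$, because the preimage of $\partial G$ under the fold is Lebesgue-null. Lemma S2 and the coupling bound give $\mu_\Delta(\Sigma_{2\varrho})\ge c\varrho^{2-\alpha}$ for small $\Delta$. For $2-\alpha<p<2$, Lemma S3 then gives
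$$
I_2(\mu_\Delta)^2\ge c\,\Delta^{-2\vartheta(p+\alpha-2)/p}.
$$
The exponent $2\vartheta(p+\alpha-2)/p$ tends to $\alpha/2$ as $p\uparrow2$ and $\vartheta\uparrow1/2$. Choose it larger than $\beta$, and apply (11) with $\mathcal L_\Delta$ and $\mu_\Delta$. ∎

### A.7 Proof of Proposition 3

**Lemma S4 (Stability under rescaling).** *Suppose Assumption 1 holds. Let $a=0$ or $2^{-1/2}\le a<1$, and put*
$$
\delta=F(\tau_0,\dots,\tau_k)-F(a^2\tau_0,\dots,a^2\tau_k),\qquad B=2(1-a)^2\tau_kV,
$$
*where $\tau_k>0$. Then $\mathbb E\|\delta\|^2\le B$ and $\mathbb E\exp\big(\|\delta\|^2/(4B)\big)\le\sqrt e$.*

*Proof.* Let $Y_j,Y_j'$ be the two chains, and put $\delta_j=Y_j-Y_j'$, so that $\delta_{-1}=0$. At step $j$, write $h=\tau_j-\tau_{j-1}$, $u=\lambda h$, and $s_j=2(1-a)^2h$. Nonexpansiveness gives
$$
\|\delta_j\|\le\|x_j+\sqrt{s_j}\,A^{1/2}\xi_j\|,\qquad x_j=e^{-u}\delta_{j-1}+(e^{-u}-e^{-a^2u})Y_{j-1}',
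$$
and $x_j$ is independent of $\xi_j$. We claim that
$$
\|x_j\|^2\le\|\delta_{j-1}\|^2+s_j\lambda R^2. \tag{12}
$$
This is clear if $u=0$. Otherwise $\|Y'_{j-1}\|\le R$, and Cauchy–Schwarz gives
$$
\|x_j\|^2\le\|\delta_{j-1}\|^2+R^2\,\frac{(e^{-a^2u}-e^{-u})^2}{1-e^{-2u}}.
$$
If $a^2\ge1/2$, then $e^{-a^2u}-e^{-u}\le2(1-a)ue^{-u/2}$. The fraction is therefore at most $2(1-a)^2u^2/\sinh u\le s_j\lambda$. If $a=0$, the fraction equals $\tanh(u/2)\le s_j\lambda$. This proves (12).

It follows that $\mathbb E\|\delta_j\|^2\le\mathbb E\|\delta_{j-1}\|^2+s_jV$. Since $\sum_js_jV=B$, the first claim holds.

For the second, let $a_1\le V$ be the largest eigenvalue of $A$. Define $\eta_k=1/(4B)$ and $\eta_{j-1}^{-1}=\eta_j^{-1}-2a_1s_j$. Then $0<\eta_j\le1/(2B)$ for $-1\le j\le k$. Gaussian integration, together with $-\log(1-x)\le x/(1-x)$, gives
$$
\begin{aligned}
\mathbb E\exp\big(\eta_j\|x+\sqrt{s_j}A^{1/2}\xi\|^2\big)
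&=\det(I-2\eta_js_jA)^{-1/2}\exp\big(\eta_j\,x^\top(I-2\eta_js_jA)^{-1}x\big)\\
&\le\exp\big(\eta_{j-1}(\|x\|^2+s_j\operatorname{tr}A)\big).
\end{aligned}
$$
By (12),
$$
\mathbb Ee^{\eta_j\|\delta_j\|^2}\le e^{s_jV/(2B)}\,\mathbb Ee^{\eta_{j-1}\|\delta_{j-1}\|^2}.
$$
Iterating gives the bound $e^{1/2}$. ∎

*Proof of Proposition 3.* The grid of $U_{k+1}$ is the grid of $U_k'$ followed by the single time $t_{k+1}$. Hence $U_{k+1}=S_{k+1}(h_k;U_k',\xi_{k+1})$. By the definition of $\zeta_k$,
$$
e^{-\lambda h_k}U_k'=e^{-\lambda h_k}U_k+\sqrt{2h_k}\,A^{1/2}\zeta_k,
$$
which proves (4). The pair $(U_k,\zeta_k)$ depends only on $X_0,\xi_0,\dots,\xi_k$.

Apply Lemma S4 with $a=\sigma$. Since $h_k=\sigma(1-\sigma)t_k$, we have $B=2h_ka_0v$. Also $\|\zeta_k\|^2\le\|\delta\|^2/(2h_ka_0)$. This gives the first bound in (5). For the second, take $a=0$ and note that $F(0,\dots,0)=X_0$, because the repairs fix $\bar G$. ∎

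### A.8 Proof of Theorem 2

The assumption $N\ge CD\Lambda$ gives $\sigma^2\ge1/2$ and $v\le2D\Lambda/N$. It also lets us take $v$ below any required absolute constant.

**Reduction to one step.** Let $Q_k(u)$ be the conditional law of $\zeta_k+\xi_{k+1}$ given $U_k=u$. Let $\hat Q_k(u)$ be the sampler's law for $Z_k$. By (4), the Markov chain that starts from $\nu_0$ and draws its noise from $Q_k$ has marginals $\nu_k$. Data processing and the chain rule give
$$
\mathrm{KL}(\nu_N\|\hat\nu)\le\mathrm{KL}\big(\nu_0\,\|\,\mathrm{Law}(\hat U_0)\big)+\sum_{k<N}\mathbb E\,\mathrm{KL}\big(Q_k(U_k)\,\|\,\hat Q_k(U_k)\big). \tag{13}
$$
We have $U_0=S_0(T;X_0,\xi_0)$. By convexity and data processing, the first term is at most
$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(e^{-\lambda T}X_0,2TA)\,\|\,\mathcal N(0,2TA)\big)\le\frac{\operatorname{diam}(G)^2}{4a_0T}.
$$
From now on we fix $k$ and omit it.

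**Part (a).** Let $f(U)=\mathbb E[\zeta\mid U]$. This step contributes $\mathbb E\|\hat f-f\|^2$ to $\mathcal E_1$. Because $Q$ has mean $f$,
$$
\mathrm{KL}\big(Q\,\|\,\mathcal N(\hat f,I)\big)=\mathrm{KL}\big(Q\,\|\,\mathcal N(f,I)\big)+\tfrac12\|\hat f-f\|^2.
$$
Let $\bar\zeta,\bar\zeta'$ be conditionally independent copies of $\zeta-f(U)$ given $U$. Gaussian integration and $\mathbb E[\bar\zeta\mid U]=0$ give
$$
\mathbb E\,\chi^2\big(Q\,\|\,\mathcal N(f,I)\big)
=\mathbb E\big[e^{\langle\bar\zeta,\bar\zeta'\rangle}-1-\langle\bar\zeta,\bar\zeta'\rangle\big].
$$
The function $\varphi(x)=x^2e^x$ is convex and increasing on $[0,\infty)$, and $e^x-1-x\le\varphi(|x|)/2$. We also have
$$
|\langle\bar\zeta,\bar\zeta'\rangle|\le\tfrac12\big(\|\bar\zeta\|^2+\|\bar\zeta'\|^2\big),\qquad
\|\bar\zeta\|^2\le2\|\zeta\|^2+2\,\mathbb E[\|\zeta\|^2\mid U].
$$
Jensen's inequality therefore bounds the expected $\chi^2$ divergence by
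$$
\tfrac12\mathbb E\varphi(\|\bar\zeta\|^2)\le\tfrac12\mathbb E\varphi(4\|\zeta\|^2)\le Cv^2,
$$
where the last step uses (5) and $v\le1/32$. Since $\mathrm{KL}\le\chi^2$, summing in (13) proves (a).

**Part (b): the accepted law.** Let $Z,Z'$ be standard Gaussian and $\phi$ uniform on $[0,\pi/2]$, mutually independent and independent of $(U,\zeta)$. Put
$$
L=e^{\langle Z,\zeta\rangle-\|\zeta\|^2/2},\qquad r(U,Z)=\mathbb E[L\mid U,Z].
$$
Then $r(u,\cdot)$ is the smooth positive density of $Q(u)$ with respect to $\mathcal N(0,I)$, and
$$
g(u,z):=\nabla_z\log r(u,z)=\mathbb E[\zeta\mid U=u,\ \zeta+\xi=z].
$$
This step therefore contributes $e_2:=\mathbb E\big[r\,\|\hat g-g\|^2\big]$ to $\mathcal E_2$, with all functions evaluated at $(U,Z)$.

The vectors $Z_\phi=Z\sin\phi+Z'\cos\phi$ and $\dot Z_\phi=Z\cos\phi-Z'\sin\phi$ are independent standard Gaussians. Let $H=\frac\pi2\langle g(U,Z_\phi),\dot Z_\phi\rangle$, and define $\hat H$ in the same way from $\hat g$. Writing $[\,\cdot\,]$ for clipping to $[-1,1]$, set
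$$
w=\mathbb E(H\mid U,Z),\qquad \bar w=\mathbb E([H]\mid U,Z),\qquad \hat w=\mathbb E([\hat H]\mid U,Z).
$$
Integrability of $H$ is checked below. Integrating along the arc from $Z'$ to $Z$ gives
$$
w=\log r-\ell(U),\qquad \ell(U)=\mathbb E(\log r\mid U)\le0,
$$
where the inequality is Jensen's.

By the Poisson generating function, a proposal $Z$ is accepted with probability $e^{\hat w-1}\ge e^{-2}$. So $\hat Q$ has density proportional to $e^{\hat w}$ with respect to $\mathcal N(0,I)$. By Wald's identity, a step uses at most $2e^2<15$ evaluations in expectation.

**Part (b): moment bounds.** Let $p=c_0/\sqrt v\ge4$, where $c_0$ is a small absolute constant. By (5), $\|\zeta\|_{L^j}\le C\sqrt{jv}$ for $j\ge1$. Since $\mathbb E(L^j\mid\zeta)=e^{j(j-1)\|\zeta\|^2/2}$, (5) also gives
$$
\mathbb EL^{2p}\le\sqrt e,\qquad \mathbb EL^{-1}\le\sqrt e,\qquad \|\log L\|_{L^{2p}}\le Cp\sqrt v.
$$
From $|L-1|\le|\log L|\max(1,L)$ and Jensen's inequality, we get $\|r-1\|_{L^p}\le Cc_0$ and $\mathbb Er^{-1}\le\sqrt e$.

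Under the measure weighted by $r$, the field $g$ is a conditional expectation of $\zeta$. Hence
$$
\mathbb E\|g(U,Z)\|^p\le\big(\mathbb E[r\|g\|^{2p}]\big)^{1/2}\big(\mathbb Er^{-1}\big)^{1/2}\le e^{1/4}\|\zeta\|_{L^{2p}}^p.
$$
Since $\dot Z_\phi$ is independent of $(U,Z_\phi)$, it follows that $\|H\|_{L^p}\le Cp\sqrt v=Cc_0$.

Fix $c_0$ so that $\|r-1\|_{L^p}$ and $\|H\|_{L^p}$ are both at most $1/(2e)$. Then
$$
\Pr(|r-1|>1/2)\le e^{-p},\qquad \mathbb E(w-\bar w)^4\le\mathbb E\big[H^4\mathbf 1\{|H|>1\}\big]\le e^{-p}. \tag{14}
$$

**Part (b): the one-step error.** Put $\hat r=e^{\hat w+\ell}\le e$. Then $\hat r$ is an unnormalized density of $\hat Q$, and $\log(r/\hat r)=w-\hat w$. Applying $\log x\le x-1$ to the normalizing constant, and then Taylor's theorem, gives
$$
\mathbb E\,\mathrm{KL}(Q\|\hat Q)\le\mathbb E\Big[r\log\frac r{\hat r}-r+\hat r\Big]\le\tfrac12\,\mathbb E\big[(w-\hat w)^2\max(r,e)\big].
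$$
Split $w-\hat w$ at $\bar w$. Using $|\bar w-\hat w|\le2$, Cauchy–Schwarz, and (14), we bound the right side by
$$
\mathbb E\big[(w-\bar w)^2\max(r,e)\big]+4\,\mathbb E\big[r\mathbf 1\{r>e\}\big]+e\,\mathbb E(\bar w-\hat w)^2
\le Ce^{-p/2}+e\,\mathbb E(\bar w-\hat w)^2.
$$
Clipping is $1$-Lipschitz. Averaging over $\dot Z_\phi$, and then separating the event $\{r\ge1/2\}$, gives
$$
\mathbb E(\bar w-\hat w)^2\le\mathbb E\min\Big(4,\ \frac{\pi^2}4\|\hat g-g\|^2(U,Z)\Big)\le\frac{\pi^2}2\,e_2+4e^{-p}.
$$
Since $e\pi^2/2<14$, the one-step error is at most $14e_2+Ce^{-p/2}$. Finally, $p\ge c_0\sqrt{N/(2D\Lambda)}$. Summing in (13) proves (b). ∎
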